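# Berry-Esseen exponents of the wavelet estimator for regression with linear process errors and non-stationary ρ-mixing innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model $Y_i=g(t_i)+\varepsilon_i$ on a quasi-uniform design, where $\varepsilon_i$ is a linear process with short or long memory. The innovations need not be stationary. They have bounded moments of order $2+\delta\le3$, covariance matrices bounded below, and mixing coefficients $\rho(k)=O(k^{-\lambda})$. Let $m$ be the resolution level and $N=n/2^m$. We show that the centred and standardized wavelet estimator is within
$$O\big(N^{-\delta/2}+N^{-\lambda}\log N+N^{-2\lambda/(1+4\lambda)}\big)$$
of the normal law in Kolmogorov distance. At interior points the last term disappears if the design is regular, $m\to\infty$, and the scaling function is compactly supported and Hölder of order $1/2$. Third moments and $\lambda>1/2$ then give the rate $N^{-1/2}$. None of the three exponents can be improved in general, and for the Haar estimator the last term does occur.

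**MSC:** 60F05; 62G08; 62G20

**Keywords:** wavelet estimator; ρ-mixing; Berry-Esseen bound; linear process; tapered weights

## 1 Introduction

A Berry-Esseen bound limits the error made when the law of a standardized statistic is replaced by the normal law. For regression estimators with linear process errors, such bounds were obtained by Liang and Li [1]. Later work covers φ-mixing innovations [2], strongly mixing innovations [3] and linearly negative quadrant dependent innovations [4]. Tang *et al.* [5] treated asymptotically negatively associated errors. Our starting point is the theorem of Ding and Li [6] for ρ-mixing innovations, whose explicit rates approach $n^{-1/6}$.

The model is
$$Y_i=g(t_i)+\varepsilon_i,\qquad \varepsilon_i=\sum_{j\in\mathbb Z}a_je_{i-j}\qquad(1\le i\le n),\tag{1.1}$$
with fixed points $0\le t_1\le\dots\le t_n\le1$. Let the cells $A_i=[s_{i-1},s_i]\ni t_i$ partition $[0,1]$. Given a scaling function $\phi$ and an integer $m=m(n)\ge0$, the wavelet estimator is
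$$g_n(t)=\sum_{i=1}^nY_i\int_{A_i}E_m(t,s)\,ds,\qquad E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k).\tag{1.2}$$
It averages about $N=n/2^m$ observations. For independent errors with third moments, the classical theorem therefore gives the rate $N^{-1/2}$.

**Definition 1.1** Let $\mathcal F_j=\sigma(e_i:i\le j)$ and $\mathcal F^j=\sigma(e_i:i\ge j)$, and put
$$\rho(k)=\sup_j\sup\{|\operatorname{Corr}(X,Y)|:X\in L^2(\mathcal F_j),\ Y\in L^2(\mathcal F^{j+k})\}.$$
The sequence $(e_j)$ is ρ-mixing if $\rho(k)\to0$.

For ρ-mixing sums, Wang and Hu [7] obtained the rate $n^{-1/6}\log n$, and Lu *et al.* [8] reached $n^{-1/4}\log^{1/2}n$. Dedecker, Merlevède and Rio [9] proved the latter rate, with the variance in place of $n$, for bounded non-stationary sequences with $\sum k\rho(k)<\infty$. They use a weaker form of the coefficient.

Faster rates are known in other settings. For stationary sequences, Tikhomirov [10] obtained $n^{-1/2}$ up to logarithms under exponential mixing. The rate $n^{-1/2}$ was proved by Rio [11] for bounded stationary φ-mixing sequences and by Jirak [12] for Bernoulli shifts. Without stationarity, Williams and Hafouta [13] obtained $n^{-1/2+\epsilon}$ under sufficiently fast polynomial φ-mixing. Hafouta and Leppänen [14] obtained optimal Wasserstein rates under φ- and ψ-mixing.

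We determine the worst-case exponent for weighted sums of non-degenerate, polynomially ρ-mixing variables. It depends on the moments, on the mixing rate, and on how the weights fall to zero at the end of their window. Weights that stop abruptly can miss the rate $N^{-1/2}$ under every polynomial mixing rate. Weights that vanish gradually enough attain it under third moments and $\lambda>1/2$. This is the case for smooth wavelets at interior points of a regular design.

Several tools are borrowed. Expansions in products of factors $e^{\mathrm i\theta S}-1$ come from Tikhomirov [10]. Bounding a concentration function by the distance being estimated is the device of Bergström's method, as used in [11, 15]. Lemma 3.1 uses a dyadic martingale decomposition in the spirit of [16]. Our last example perturbs the law where the sum lies in a short interval, as the martingale examples in [9, 15] do. The main new step is Lemma 3.5, which applies the mixing inequality near the end of the window, after integrating over a whole band of frequencies.

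## 2 Assumptions and main results

The letters $C,c$ denote positive constants that may change from line to line and do not depend on $n$ or $N$. We use the following assumptions.

- **(A1)** $Ee_j=0$ and $\sup_jE|e_j|^r<\infty$ for some $r=2+\delta\in(2,3]$. Also $\rho(k)\le Ck^{-\lambda}$ for some $\lambda>0$.
- **(A2)** $\operatorname{Var}(\sum b_je_j)\ge c\sum b_j^2$ for all finitely supported real $(b_j)$.
- **(A3)** $\sum a_j^2<\infty$. For some $d\in[0,1/2)$ we have $\sum_{j\in I}|a_j|\le C|I|^d$ for all finite intervals $I\subset\mathbb Z$, and $|\hat a(\omega)|\ge c|\omega|^{-d}$ for almost all $\omega$ near $0$. Here $\hat a(\omega)=\sum a_je^{\mathrm ij\omega}$.
- **(A4)** $|\phi(x)|\le C_q(1+|x|)^{-q}$ for every $q$, and $\sum_k\phi(x-k)=1$. The function $\phi$ is continuous or is the Haar function $1_{[0,1)}$.
- **(A5)** $c/n\le|A_i|\le C/n$, and $N=n/2^m\to\infty$.

For the faster rate we add a condition with a parameter $\alpha\in(0,1]$.

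- **(A6)** (i) $|\phi(x)-\phi(y)|\le C|x-y|^\alpha(1+|x|)^{-2}$ for $|x-y|\le1$. (ii) $n\big||A_i|-|A_j|\big|\le C(|i-j|/N)^\alpha$. (iii) Either $\phi$ has compact support and $m\to\infty$, or $2^m\ge n^c$.

**Remark 2.1** For $d=0$, (A3) says that $\sum|a_j|<\infty$ and $\sum a_j\ne0$. For $d>0$ it covers fractional integration of order $d$. Equal cells satisfy (A6)(ii). Every Daubechies scaling function other than Haar's satisfies (A6)(i) with $\alpha=1/2$ [17, Chapter 7].

For a centred variable $X$ put $\Delta(X)=\sup_x|P(X\le x\sqrt{\operatorname{Var}X})-\Phi(x)|$. Write $\Delta_n(t)=\Delta(g_n(t)-Eg_n(t))$.

**Theorem 2.1** *Assume (A1)-(A5). Let $\alpha=0$, or let $\alpha\in(0,1]$ and assume (A6). Then, for large $n$,*
$$\Delta_n(t)\le C\Big\{N^{-\delta/2}+N^{-\lambda}\log N+N^{-\frac{2\lambda(1+2\alpha)}{1+2\alpha+4\lambda}}\Big\}.\tag{2.1}$$
*For $\alpha=0$ the bound is uniform on $[0,1]$, or on $[0,1)$ in the Haar case. For $\alpha>0$ it is uniform on compact subsets of $(0,1)$.*

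**Corollary 2.1** *Assume (A1)-(A6) with $\alpha\ge1/2$ and $\lambda>\delta/2$. Then $\Delta_n(t)=O((2^m/n)^{\delta/2})$, uniformly on compact subsets of $(0,1)$.*

**Corollary 2.2** *The hypotheses of [6, Theorem 2.1] imply (A1)-(A5) with $\lambda>2$, where $r$ is replaced by $\min(r,3)$. Under them,*
$$\sup_{t\in[0,1]}\Delta_n(t)=O\big(N^{-\delta/2}+N^{-2\lambda/(1+4\lambda)}\big)=O\big(N^{-\delta/2}+N^{-4/9}\big).$$

**Remark 2.2** The bound in [6] contains $(p/N)^{1/3}+(p/N)^{\delta/2}$ with a block length $p\to\infty$. The bound in Corollary 2.2 is thus of strictly smaller order, and it has no term involving the tails of $(a_j)$. For $2^m\asymp n^{1/3}$, the exponent of $n$ in [6, Corollary 2.2] is below $1/18$. Corollary 2.1 with $r=3$ gives $1/3$.

Theorem 2.1 follows from a result on general weights.

**Theorem 2.2** *Assume (A1) and (A2). Let $N\ge2$ and $0\le\tau<1$. Suppose that real weights $(w_j)_{j\in\mathbb Z}$ satisfy*
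$$\sum_jw_j^2=1,\qquad w_j^2\le\frac{C_0}N\Big(\sum_{i\ge j}w_i^2\Big)^\tau\quad(j\in\mathbb Z).\tag{2.2}$$
*Then*
$$\Delta\Big(\sum_jw_je_j\Big)\le C\{N^{-\delta/2}+N^{-\lambda}\log N+N^{-\beta}\},\qquad\beta=\frac{2\lambda}{1+4\lambda(1-\tau)},\tag{2.3}$$
*where $C$ depends only on $C_0$, $\tau$ and the constants in (A1) and (A2).*

**Theorem 2.3** (i) *For every $r,\lambda,\tau$, the right side of (2.3) cannot be replaced by $CN^{-\gamma}$ with $\gamma>\min\{\delta/2,\lambda,\beta\}$.*

(ii) *Let $\varepsilon_i=e_i$, $s_i=i/n$, $t\in(0,1)$, $m\to\infty$ and $N\to\infty$. Let $\phi$ satisfy (A4) and have compact support. Given $r$ and $\lambda$, each of the following holds for some identically distributed, pairwise independent sequence $(e_j)$ satisfying (A1) and (A2):*

- (a) *$N^\gamma\Delta_n(t)\to\infty$, for any prescribed $\gamma>\delta/2$;*
- (b) *$\limsup N^\lambda\Delta_n(t)>0$;*
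- (c) *$\limsup N^{2\lambda/(1+4\lambda)}\Delta_n(t)>0$, provided $\phi$ is the Haar function.*

*In (b) and (c) one can take $e_j=\pm1$.*

**Remark 2.3** The exponent in (2.1) is therefore exact for the Haar function, and for compactly supported $\phi$ with $\alpha\ge1/2$. We do not claim that the third term is attained by scaling functions with $0<\alpha<1/2$. Nor do we claim that the logarithm, which matters only when $\lambda\le\delta/2$, is needed. The examples in (b) and (c) are not strictly stationary.

## 3 Some lemmas

Put $h_i=\int_{A_i}E_m(t,s)\,ds$ for $1\le i\le n$, and $h_i=0$ otherwise. By (1.1) and (1.2),
$$g_n(t)-Eg_n(t)=\sum_lb_le_l,\qquad b_l=\sum_ja_jh_{l+j}.\tag{3.1}$$
For weights $(w_j)$ and a set $I\subset\mathbb Z$, write
$$S_I=\sum_{j\in I}w_je_j,\quad v_I=\sum_{j\in I}w_j^2,\quad f_I(\theta)=Ee^{\mathrm i\theta S_I},\quad\gamma_I(\theta)=e^{-\theta^2\operatorname{Var}(S_I)/2}.$$
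For complex variables, $\operatorname{Cov}(X,Y)$ means $EXY-EX\,EY$. Let
$$\mu=\min(\lambda,3/4),\qquad R(k)=k^{-\delta/2}+k^{-\lambda}\log k.$$
The first lemma shows, in particular, that the series in (1.1) and (3.1) converge in $L^r$.

**Lemma 3.1** *Under (A1), $\|S_I\|_r\le Cv_I^{1/2}$ for all square summable weights.*

*Proof of Lemma 3.1* Let $\Lambda_k$ be the best constant for weights supported on an interval of at most $k$ points. It is nondecreasing in $k$, and $\Lambda_k\le C\sqrt k$. Take such weights with $\sum w_j^2=1$, and let $S=\sum w_je_j$. Put
$$\pi_s(j)=2^s(\lfloor j/2^s\rfloor-1),\qquad U_s=\sum_jw_jE(e_j\mid\mathcal F_{\pi_s(j)}).$$
By Lemma A.1, $U_s\to0$ in $L^r$. By Burkholder's inequality, $\|S-U_0\|_r\le C$.

Write $U_s-U_{s+1}=\sum_iD_i$, where $D_i$ collects the indices in $I_i=[i2^s,(i+1)2^s)$. On $I_i$, $\pi_s$ equals $(i-1)2^s$, and $\pi_{s+1}$ is constant and equals $(i-2)2^s$ or $(i-3)2^s$. So the $D_i$ with even $i$ are martingale differences, and so are those with odd $i$. Lemma A.1 gives
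$$\|D_i\|_r\le4\rho(2^s)^{2/r}\Lambda_{\min(2^s,k)}v_{I_i}^{1/2}.$$
Burkholder's inequality now yields
$$\Lambda_k\le C+C\sum_{s\ge0}2^{-2s\lambda/r}\Lambda_{\min(2^s,k)}.$$
For a large fixed $s_0$, the terms with $s>s_0$ contribute at most $\Lambda_k/2$. The others are bounded independently of $k$. Hence $\sup_k\Lambda_k<\infty$. □

**Lemma 3.2** *Under (A3)-(A5), for large $n$ and $t$ as in Theorem 2.1, the weights $w=b/\|b\|_2$ from (3.1) satisfy (2.2) with $\tau=0$. If (A6) also holds, they satisfy it with $\tau=2\alpha/(1+2\alpha)$.*

*Proof of Lemma 3.2* Let $t\in A_{i_0}$ and $\Omega_i=1+|i-i_0|/N$. By (A4), $|E_0(x,y)|\le C_q(1+|x-y|)^{-q}$. Together with (A5) and (A3) this gives
$$|h_i|\le C_qN^{-1}\Omega_i^{-q},\qquad\sup_l\sum_j|a_j|\Omega_{l+j}^{-2}\le CN^d.\tag{3.2}$$
Thus $\|h\|_2^2\le C/N$ and $|b_l|\le CN^{d-1}$.

There is an interval $D$ of indices with $|D|\asymp N$ on which $h_i\ge c/N$. For the Haar function, take the cells inside the dyadic interval of length $2^{-m}$ containing $t$. For continuous $\phi$, the kernel $E_0$ is continuous, positive on the diagonal and invariant under the shift by $(1,1)$. It is therefore bounded below on a strip around the diagonal, which gives $D$.

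Since $|\hat1_D(\omega)|\le C/|\omega|$ on $[-\pi,\pi]$, Parseval's identity gives, for any $M>0$,
$$c\le\sum_{i\in D}h_i\le C\sqrt N\Big(\int_{|\omega|\le M/N}|\hat h|^2\Big)^{1/2}+CM^{-1/2}.$$
For a large fixed $M$ the integral is at least $c/N$. By (A3),
$$\|b\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat a|^2|\hat h|^2\ge cN^{2d-1}.$$
So $w_l^2\le C/N$, which is (2.2) with $\tau=0$.

Now assume (A6). We claim that
$$|h_{i+k}-h_i|\le CN^{-1}(k/N)^\alpha\Omega_i^{-2}\qquad(i\in\mathbb Z,\ 1\le k\le N).\tag{3.3}$$
If both indices lie in $[1,n]$, write
$$h_i=2^m|A_i|\int_0^1E_0\big(2^mt,2^m(s_{i-1}+x|A_i|)\big)\,dx.$$
By (A4) and (A6)(i), $|E_0(x,y)-E_0(x,y')|\le C|y-y'|^\alpha(1+|x-y|)^{-2}$ for bounded $|y-y'|$. This and (A6)(ii) give (3.3).

If exactly one index lies in $[1,n]$, it is within $N=o(n)$ of an end. As $t$ is interior, its value of $\Omega$ is at least $c2^m$. By (A6)(iii) and (3.2) with large $q$, its weight is zero or at most $CN^{-2}\Omega_i^{-2}$. This proves (3.3).

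From (3.2) and (3.3), $|w_{l+k}-w_l|\le C_1N^{-1/2}(k/N)^\alpha$ for $k\le N$. For $k>N$ the same follows from $w_l^2\le C/N$. Hence $|w_{l+k}|\ge|w_l|/2$ whenever $0\le k\le N(\sqrt N|w_l|/(2C_1))^{1/\alpha}$, and
$$\sum_{i\ge l}w_i^2\ge c(Nw_l^2)^{1+1/(2\alpha)}.\qquad\square$$

**Lemma 3.3** *Assume (A1). Let $I$ be an interval, possibly infinite, with $v_I\le1$ and $\max_Iw_j^2\le1/k$, where $k\ge2$.*

(i) *If $I$ is split into adjacent intervals $I_1,I_2$, then*
$$|f_I-f_{I_1}f_{I_2}|+|\gamma_I-\gamma_{I_1}\gamma_{I_2}|\le C\theta^2k^{-\mu}.$$

(ii) $|f_I-\gamma_I|\le C(\theta^2+|\theta|^3)R(k)$.

*Proof of Lemma 3.3* Cut $I$ into the nonempty level sets of $j\mapsto\lfloor k\sum_{i\in I,\,i\le j}w_i^2\rfloor$. For (i), do this in $I_1$ and $I_2$ separately. Each interval is cut into at most $k+1$ consecutive pieces $P$, and $v_P\le2/k$. Let $X_1,X_2,\dots$ be the variables $\sqrt kS_P$, in order. Their mixing coefficient at lag $q$ is at most $Cq^{-\mu}$. By Lemma 3.1, a sum of $a$ of them has $L^r$ norm at most $C\sqrt a$.

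Let $U,U'$ be the sums over two adjacent runs, each of at most $\ell$ of these variables. For $a=1,2,4,\dots$, obtain $U_a$ from $U$ by deleting the $a-1$ terms nearest the other run, and define $U_a'$ likewise. Telescoping gives
$$\operatorname{Cov}(\Theta_1(U),\Theta_2(U'))=\sum_{a,b\le\ell}\operatorname{Cov}\big(\Theta_1(U_a)-\Theta_1(U_{2a}),\ \Theta_2(U'_b)-\Theta_2(U'_{2b})\big),\tag{3.4}$$
where $a,b$ are powers of two. The two variables in a summand are separated by a lag of at least $\max(a,b)$. Moreover,
$$\sum_{a,b\le\ell}\max(a,b)^{-s}\sqrt{ab}\le C\ell^{1-s}\qquad(0<s<1).\tag{3.5}$$
For Lipschitz functions it follows that
$$|\operatorname{Cov}(\Theta_1(U),\Theta_2(U'))|\le C\operatorname{Lip}(\Theta_1)\operatorname{Lip}(\Theta_2)\,\ell^{1-\mu}.\tag{3.6}$$
Taking exponential functions and then linear functions proves (i).

For (ii), let $\Psi(x)=e^{\mathrm i\theta x}-1-\mathrm i\theta x$, so that $|\Psi'(x)|\le|\theta|\min(2,|\theta x|)$. Split $X_i$ into the centred versions of $X_i1\{|X_i|\le\sqrt\ell\}$ and $X_i1\{|X_i|>\sqrt\ell\}$. The second part has variance at most $C\ell^{-\delta/2}$.

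Apply Lemma A.2 to the first parts with $q=2r/\delta$ and to the second parts with $q=r$. Since $(r/2)(1-\delta/2)\le1$, we obtain
$$|U_a|+|U_{2a}|\le Z+Z',\qquad\|Z\|_{2r/\delta}\le C\sqrt\ell,\qquad\|Z'\|_r\le C\ell^{1/r},$$
where $Z,Z'\ge0$ are functions of the terms of $U_a$. With $D_a=U_a-U_{2a}$,
$$|\Psi(U_a)-\Psi(U_{2a})|\le\theta^2|D_a|Z+2|\theta|^{1+\delta}|D_a|(Z')^\delta.$$
Split the difference on the left into two parts, in proportion to these two bounds. Both parts are functions of the terms of $U_a$. By Hölder's inequality, the first has $L^2$ norm at most $C\theta^2\sqrt{a\ell}$. The second has $L^{r/(r-1)}$ norm at most $C|\theta|^{1+\delta}\sqrt a\,\ell^{\delta/r}$.

If $\operatorname{Lip}(\Theta)\le|\theta|$, then (3.4), Lemma A.1, and (3.5) with $s=\mu$ and $s=2\mu/r$ give
$$|\operatorname{Cov}(\Psi(U),\Theta(U'))|\le C\mathcal E_\ell,\qquad\mathcal E_\ell=|\theta|^3\ell^{3/2-\mu}+|\theta|^r\ell^{1+(\delta-2\mu)/r}.$$
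The same holds with $U$ and $U'$ exchanged. Therefore
$$\operatorname{Cov}(e^{\mathrm i\theta U},e^{\mathrm i\theta U'})+\theta^2\operatorname{Cov}(U,U')=\operatorname{Cov}(\Psi(U),e^{\mathrm i\theta U'})+\operatorname{Cov}(\mathrm i\theta U,\Psi(U'))=O(\mathcal E_\ell).$$

The Gaussian counterpart of the left side is $e^{-x-y}-e^{-x}+y$, where $x=\theta^2(\operatorname{Var}U+\operatorname{Var}U')/2$ and $y=\theta^2\operatorname{Cov}(U,U')$. Both $x$ and $x+y$ lie in $[0,C\theta^2\ell]$. By (3.6), its modulus is at most $|y|\min(1,C\theta^2\ell)\le C\mathcal E_\ell$.

Let $\Gamma_\ell$ be the maximum of $|Ee^{\mathrm i\theta U}-e^{-\theta^2\operatorname{Var}U/2}|$ over runs of at most $\ell$ terms. We have shown that $\Gamma_{2\ell}\le2\Gamma_\ell+C\mathcal E_\ell$. Taylor's formula gives $\Gamma_1\le C|\theta|^r$. Iterating, and replacing $\theta$ by $\theta/\sqrt k$, we get
$$|f_I-\gamma_I|\le C|\theta|^3k^{-1/2}\sum_\ell\ell^{1/2-\mu}+C|\theta|^rk^{-\delta/2}\sum_\ell\ell^{(\delta-2\mu)/r},$$
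where $\ell$ runs over the powers of two up to $k+1$.

The first sum is bounded if $\mu>1/2$, and is $O(k^{1/2-\lambda}\log k)$ otherwise. The second is bounded if $\mu>\delta/2$, and is $O(k^{\delta/2-\lambda}\log k)$ otherwise. This proves (ii). □

**Lemma 3.4** *Let $a,b\in(0,1]$. Let $Z_1,\dots,Z_L$ take values in $[0,1]$, with $EZ_i\le a/2$. Suppose that the maximal correlation between $(Z_1,\dots,Z_i)$ and $(Z_{i+1},\dots,Z_L)$ is at most $b/2$ for each $i$. Then, for every integer $J\ge1$, a product of $D$ consecutive $Z_i$ has mean at most $\max\{a^{D/2^{J+1}},b^J\}$.*

*Proof of Lemma 3.4* Let $q_D$ be twice the largest such mean, with $q_D=0$ for $D>L$. This sequence is nonincreasing. A variable in $[0,1]$ has variance at most its mean, so
$$q_{2D}\le q_D(q_D+b)/2\le q_D\max(q_D,b).$$
By induction, $q_\ell\le\max(a^\ell,b)$ when $\ell$ is a power of two. A second induction gives $q_{2^J\ell}\le\max(a^\ell,b)^{J+1}$. If $D\ge2^J$, use this with $2^J\ell\le D<2^{J+1}\ell$. If $D<2^J$, use $q_D\le a$. □

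For the next lemma assume the hypotheses of Theorem 2.2. For $p\in\mathbb Z\cup\{\infty\}$ put
$$W_p=\sum_{j\le p}w_je_j,\qquad V_p=\sum_{j>p}w_j^2,\qquad\zeta=R(N)+N^{-\beta}.$$
Let $Q(X,u)=\sup_xP(x\le X\le x+u)$, and define
$$K=\sup\{Q(W_p,u)/u:\ u\ge\zeta,\ V_p\le u^2\}\le1/\zeta.\tag{3.7}$$
None of the constants below depends on $K$.

**Lemma 3.5** *There is $c_0>0$ such that the following holds for large $N$. Let $\zeta\le u\le(c_0/\log N)^{1/2}$ and $V_p\le u^2$. Let $\chi$ be supported in $\{1/2\le|s|\le2\}$, with $\operatorname{Lip}(\chi)\le4$. Then*
$$\sup_x\Big|\int\chi(u\theta)e^{-\mathrm i\theta x}Ee^{\mathrm i\theta W_p}\frac{d\theta}\theta\Big|\le C(Nu^{2-2\tau})^{-\lambda}\sqrt{Ku}+\frac CN.$$

*Proof of Lemma 3.5* **Step 1: blocks.** Put $k=Nu^{2-2\tau}$ and $L=\lceil\log N\rceil$. Since $u\ge N^{-\beta}$, we have $k\ge N^\nu$ with $\nu=1/(1+4\lambda(1-\tau))$.

Suppose that $H\ge1$ and $V_j\le Hu^2$. By (2.2), the number $x=w_j^2/(Hu^2)$ satisfies $x\le C_0(1+x)/k$. For large $N$, therefore,
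$$V_j\le Hu^2\quad\Longrightarrow\quad w_j^2\le2C_0Hu^2/k.\tag{3.8}$$

Let $M\ge1\ge\eta>0$ be constants, to be chosen in Step 2, and let $c_0\le1/(20M)$. Then $5MLu^2\le1/2$. Starting at $p$ and moving to the left, cut off adjacent intervals $B_1,G_1,\dots,B_L,G_L$. Each is minimal subject to $v_{B_l}\ge Mu^2$ or $v_{G_l}\ge\eta u^2$, respectively.

By induction and (3.8), every $j\in B_l\cup G_l$ has $V_j\le5Mlu^2$ and $w_j^2\le10C_0Mlu^2/k\le\eta u^2$, provided $N$ is large. So the construction is possible, and
$$v_{B_l}\le2Mu^2,\qquad v_{G_l}\le2\eta u^2,\qquad|B_l|,|G_l|\ge ck/l.\tag{3.9}$$
Put $T_0=W_p$ and $T_l=W_{p_l}$, where $p_l=\min G_l-1$. Since $V_{p_l}\le5Mlu^2$, (3.7) gives
$$Q(T_l,u)\le K\sqrt{5Ml}\,u.\tag{3.10}$$

**Step 2: small factors.** For $1/4\le|s|\le3$ put
$$z_l=e^{\mathrm isS_{B_l}/u},\qquad y_l=e^{\mathrm isS_{G_l}/u}-1.$$
Apply Lemma 3.3(ii) to the weights $w_j/(u\sqrt{2M})$ on $B_l$. Their squares are $O(L/k)=o(1)$. With (A2) this gives $|Ez_l|\le e^{-cM}+o(1)$ uniformly, where this $c$ depends only on (A2). Fix $M$ so that, for large $N$,
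$$|Ez_l|\le2^{-10}.\tag{3.11}$$

Fix an integer $J\ge46/(\lambda\nu)$. Let $a=2^{-22\cdot2^{J+1}}$ and $b=N^{-\lambda\nu/2}$. The variables $Z_l=|y_l|^2/4$ lie in $[0,1]$, and $EZ_l\le C\eta$ by Lemma 3.1. Fix $\eta$ so that $EZ_l\le a/2$.

The $G_l$ are separated by the $B_l$. By (3.9), Lemma 3.4 applies for large $N$, and $b^J\le N^{-23}\le2^{-22L}$. Hence
$$\|y_{j+1}\cdots y_{j+D}\|_2\le2^{-10D}\qquad(j+D\le L).\tag{3.12}$$

**Step 3: expansion.** Define random functions of $s$ by
$$F_0=1,\qquad H_l=z_lF_{l-1},\qquad\kappa_l=EH_l,\qquad F_l=y_lH_l+\kappa_l.$$
Since $e^{\mathrm isT_{l-1}/u}F_{l-1}=e^{\mathrm isT_l/u}(F_l+H_l-\kappa_l)$, we have the identity
$$Ee^{\mathrm isW_p/u}=\sum_{l=1}^L\operatorname{Cov}(e^{\mathrm isT_l/u},H_l)+E\big(e^{\mathrm isT_L/u}F_L\big).\tag{3.13}$$
With $\kappa_0=1$, the recursion gives $F_l=\sum_{j=0}^l\kappa_j\prod_{i=j+1}^ly_iz_i$. By (3.11) and (3.12),
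$$|\kappa_l|\le2^{-10}|\kappa_{l-1}|+\sum_{D=1}^{l-1}2^{-10D}|\kappa_{l-1-D}|.$$
As $1/64+16/63<1$, induction gives $|\kappa_l|\le16^{-l}$. Using (3.12) again, $\|F_l\|_2\le2\cdot16^{-l}$.

These functions are continuously differentiable in $s$. We have $|F_l|\le3^l$ and $\|\partial_sy_l\|_2+\|\partial_sz_l\|_2\le C$. The recursion then gives $\|\partial_sF_l\|_2\le3\|\partial_sF_{l-1}\|_2+C3^l$. Thus
$$\|H_l\|_2\le C16^{-l},\qquad\|\partial_sH_l\|_2\le C4^l.\tag{3.14}$$

**Step 4: integration over the band.** Fix a smooth $\tilde\chi$ supported in $\{1/4<|s|<3\}$ and equal to $1$ on $\{1/2\le|s|\le2\}$. On $[-\pi,\pi]$ expand
$$\tilde\chi(s)H_l(s)=\sum_{j\in\mathbb Z}\xi_{lj}e^{\mathrm ijs}.$$
By Parseval's identity and (3.14), $\sum_j\|\xi_{lj}\|_2^2\le C16^{-2l}$ and $\sum_jj^2\|\xi_{lj}\|_2^2\le C4^{2l}$. Apply the Cauchy-Schwarz inequality separately to $|j|\le64^l$ and $|j|>64^l$. This gives
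$$\sum_j\|\xi_{lj}\|_2\le C2^{-l}.$$

Let $\psi(y)=\int\chi(s)s^{-1}e^{\mathrm isy}ds$. Integration by parts gives $|\psi(y)|\le C/(1+|y|)$. Hence $E|\psi(T_l/u-y)|^2\le CQ(T_l,u)$ for all $y$. By Fubini's theorem,
$$\int\frac{\chi(s)}se^{-\mathrm isx/u}\operatorname{Cov}(e^{\mathrm isT_l/u},H_l)\,ds=\sum_j\operatorname{Cov}\Big(\psi\Big(\frac{T_l-x}u+j\Big),\xi_{lj}\Big).$$
The variable $T_l$ depends on innovations to the left of $G_l$, and $\xi_{lj}$ on innovations to its right. By (3.9) and (3.10), the last sum is at most
$$C(k/l)^{-\lambda}l^{1/4}2^{-l}\sqrt{Ku}$$
in modulus. Summing over $l$ gives $Ck^{-\lambda}\sqrt{Ku}$. The remainder in (3.13) contributes at most $C16^{-L}\le C/N$. The substitution $s=u\theta$ finishes the proof. □

The last lemma supplies the examples.

**Lemma 3.6** *Let $N\to\infty$ through integers. Let $W=\sum_{j=1}^Nw_je_j$, where $\sum w_j^2=1$ and $w_j^2\le C/N$. The following hold for large $N$.*

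(a) *If the $e_j$ are i.i.d. and symmetric, with unit variance and $P(|e_1|>x)\asymp x^{-r'}$ for some $r'\in(2,4)$, then $\Delta(W)\ge cN^{1-r'/2}$.*

(b) *There are pairwise independent symmetric signs $e_1,\dots,e_N$ with $\rho(q)\le Cq^{-\lambda}$ and $\Delta(W)\ge cN^{-\lambda}$.*

(c) *Suppose that $\beta<1/2$ and that $v_G\ge c(|G|/N)^{1/(1-\tau)}$ for all intervals $G\subset[1,N]$ with $|G|\ge3$. Then there are such signs with $\Delta(W)\ge cN^{-\beta}$.*

*Proof of Lemma 3.6* Fix a smooth $\chi\ge0$ supported in $(1,2)$, with $\int\chi=1/4$.

(a) The function $\cos y-1+y^2/2$ is nonnegative and increases with $|y|$. For small $s$, therefore,
$$E\cos(se_1)\ge1-s^2/2+c|s|^{r'}\ge e^{-s^2/2}(1+c'|s|^{r'}).$$
For $\theta\in[1,2]$ this gives $Ee^{\mathrm i\theta W}-e^{-\theta^2/2}\ge c\sum|w_j|^{r'}\ge cN^{1-r'/2}$. The integral of the left side against $\chi$ is at most $C\Delta(W)$, because $y\mapsto\int\chi(\theta)\cos(\theta y)\,d\theta$ has bounded variation.

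For (b) and (c), let $P_0$ be uniform on $\{\pm1\}^N$, and take norms in $L^2(P_0)$. Suppose that $|H|\le1/2$ and that $H$ is orthogonal to $1$, to all $e_i$ and to all $e_ie_j$. Under each of the laws $P_\pm=(1\pm H)P_0$, the coordinates are pairwise independent symmetric signs. For any $x$, one of the two laws satisfies
$$\Delta(W)\ge|E_0(H1\{W>x\})|.\tag{3.15}$$

Let $G$ be an interval of $q-1$ indices, and put $H_G=E_0(H\mid e_j,\ j\notin G)$. Let $X$ and $Y$ be $P_0$-centred functions of the coordinates to the left and to the right of $G$. Then
$$\operatorname{Cov}_\pm(X,Y)=\pm E_0(XYH_G)-E_0(XH_G)E_0(YH_G).$$
Since $\|XY\|=\|X\|\|Y\|$ and $\operatorname{Var}_0\le2\operatorname{Var}_\pm$, both laws satisfy
$$\rho(q)\le4\max_{|G|=q-1}\|H_G\|\quad(q<N),\qquad\rho(q)=0\quad(q\ge N).\tag{3.16}$$

(b) Write $W=U_1+U_2+U_3$, using three disjoint sets of indices, with variances tending to $1/3$. Take $H=N^{-\lambda}\sin U_1\sin U_2\sin U_3$. It is odd in each of the three sets, which gives the orthogonality. The mixing bound follows from (3.16).

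Let $Z_1,Z_2,Z_3$ be independent centred normal variables of variance $1/3$. By the central limit theorem,
$$N^\lambda E_0(H1\{W>x\})\to E\Big(\prod_i\sin Z_i\cdot1\Big\{\sum_iZ_i>x\Big\}\Big).$$
The limit is nonzero for some $x$, because $E(e^{\mathrm i\sum Z_i}\prod\sin Z_i)=(\mathrm iE\sin^2Z_1)^3\ne0$. Now apply (3.15).

(c) Put $u=N^{-\beta}$, so that $N^{-1/2}=o(u)$. Let $\psi(y)=\int\chi(s)\sin(sy)\,ds$. For any set $G$ of indices, averaging $\psi(W/u)$ over the coordinates in $G$ gives $\psi_G(S_{G^c}/u)$, where
$$\psi_G(y)=\int\chi(s)\Pi_G(s)\sin(sy)\,ds,\qquad\Pi_G(s)=\prod_{j\in G}\cos(sw_j/u).$$
Since $\max|w_j|/u\to0$, we have $|\Pi_G|+|\Pi_G'|\le C(1+v_G/u^2)e^{-v_G/(2u^2)}$ on $[1,2]$. Hence
$$|\psi_G(y)|\le Ce^{-v_G/(4u^2)}/(1+|y|).\tag{3.17}$$
If $v_G\le1/2$, the classical Berry-Esseen theorem gives $Q(S_{G^c},u)\le Cu$ under $P_0$. If $v_G>1/2$, then $e^{-v_G/(8u^2)}\le C\sqrt u$. In both cases,
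$$\|\psi_G(S_{G^c}/u)\|\le C\sqrt u\,e^{-v_G/(8u^2)}.$$

Let $\vartheta_j=E_0(e_j\psi(W/u))$. By (3.17) with $G=\{j\}^c$, we have $|\vartheta_j|\le Ce^{-1/(8u^2)}$, which decays faster than any power of $N$. Put
$$H=\psi(W/u)-\sum_j\vartheta_je_j.$$
This function is odd, orthogonal to every $e_j$, and bounded by $1/2$ for large $N$. So it has the required properties. For $4\le q<N$, (3.16) and the hypothesis on $v_G$ give
$$\rho(q)\le C\sqrt u\exp\Big\{-c\Big(\frac q{Nu^{2-2\tau}}\Big)^{1/(1-\tau)}\Big\}+N^{-\lambda}\le C\sqrt u\Big(\frac{Nu^{2-2\tau}}q\Big)^\lambda+N^{-\lambda}.$$
The definition of $\beta$ gives $\sqrt u(Nu^{2-2\tau})^\lambda=1$. Thus $\rho(q)\le Cq^{-\lambda}$ for all $q$.

Finally, $\psi1_{(0,\infty)}$ has bounded variation. The classical Berry-Esseen theorem gives
$$E_0(H1\{W>0\})=\int_0^\infty\psi(x/u)\,d\Phi(x)+O(N^{-1/2})=\frac u{\sqrt{2\pi}}\int_0^\infty\psi+o(u).$$
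Since $\int_0^\infty\psi=\int\chi(s)s^{-1}ds>0$, (3.15) proves (c). □

## 4 Proofs of the main results

*Proof of Theorem 2.2* We may assume that $N$ is large. Fix $\zeta\le u\le1/2$ and $p$ with $V_p\le u^2$. Let $f=f_I$ and $\gamma=\gamma_I$ for $I=\{j:j\le p\}$. By (A2), $\operatorname{Var}W_p\ge c$. Lemma A.3 gives
$$\Delta(W_p)\le Cu+\sup_x\Big|\int(1-u|\theta|)_+e^{-\mathrm i\theta x}\frac{f(\theta)-\gamma(\theta)}\theta\,d\theta\Big|.\tag{4.1}$$

Put $u_*=(c_0/\log N)^{1/2}$ and $u_i=2^iu$. Let $i_*\ge0$ be the least integer with $u_{i_*}>u_*$, so that $i_*\le C\log N$. Let $\chi_0(s)=\min\{1,(2-|s|)_+\}$. For $|\theta|\le1/u$,
$$1=\chi_0(u_{i_*}\theta)+\sum_{0\le i<i_*}\{\chi_0(u_i\theta)-\chi_0(2u_i\theta)\}.\tag{4.2}$$
Insert this partition into (4.1).

*Low frequencies.* The first term of (4.2) vanishes for $|\theta|>2/u_*$. Split $I$ into two intervals with $v_{I_1},v_{I_2}\ge1/4$. By (A2), $\gamma_{I_1},\gamma_{I_2}\le e^{-c\theta^2}$. Apply Lemma 3.3 with $k=N/C_0$, and expand $f_{I_1}f_{I_2}$ around $\gamma_{I_1}\gamma_{I_2}$. This gives
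$$|f-\gamma|\le C\theta^2N^{-\mu}+C(\theta^2+|\theta|^3)e^{-c\theta^2}R(N)+C(\theta^2+|\theta|^3)^2R(N)^2.$$
Therefore
$$\int_{|\theta|\le2/u_*}\frac{|f-\gamma|}{|\theta|}\,d\theta\le C\{N^{-\mu}\log N+R(N)+R(N)^2\log^3N\}\le CR(N).$$

*High frequencies.* The other terms of (4.2) are supported in $|\theta|\ge1/(2u_*)$. There $\gamma$ contributes at most $Ce^{-c/u_*^2}$. This is at most $C/N$ if $c_0$ is small enough, and Lemma 3.5 remains true when $c_0$ is decreased.

For $f$, apply Lemma 3.5 at scale $u_i$, with $\chi(s)=\{\chi_0(s)-\chi_0(2s)\}(1-2^{-i}|s|)_+$. The total contribution is at most
$$C\sqrt K\,N^{-\lambda}\sum_{i<i_*}u_i^{1/2-2\lambda(1-\tau)}+\frac{C\log N}N.$$
If $2\lambda(1-\tau)\le1/2$, the sum is at most $C\log N$. Otherwise it is a decreasing geometric series. Since $u\ge N^{-\beta}$, it is then at most $CN^{\beta(2\lambda(1-\tau)-1/2)}=CN^{\lambda-\beta}$. In both cases we obtain
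$$\Delta(W_p)\le Cu+C\sqrt K\,\zeta.\tag{4.3}$$

*The bound on $K$.* From (4.3),
$$Q(W_p,u)\le Cu+2\Delta(W_p)\le C(1+\sqrt K)u.$$
For $u>1/2$ the bound $Q(W_p,u)\le2u$ is trivial. Taking the supremum in (3.7) gives $K\le C(1+\sqrt K)$. Since $K$ is finite, $K\le C$. Now (4.3) with $p=\infty$ and $u=\zeta$ is (2.3). □

*Proof of Theorem 2.1* Combine (3.1), Lemma 3.2 and Theorem 2.2, with $1-\tau=1/(1+2\alpha)$. □

*Proof of Corollary 2.1* For $\alpha\ge1/2$, the third exponent in (2.1) is at least $2\lambda/(1+2\lambda)\ge\min(\lambda,1/2)\ge\delta/2$. Also $N^{-\lambda}\log N=O(N^{-\delta/2})$. □

*Proof of Corollary 2.2* The hypotheses of [6] include (A1) with $\lambda>2$, $|A_i|=(1+o(1))/n$ uniformly, and $N\to\infty$. Their regular Lipschitz scaling function satisfies (A4). They also include $\sum|a_j|<\infty$ and a spectral density of $(\varepsilon_i)$ that is bounded below.

For a finitely supported sequence $x$, put $(Tx)_l=\sum_ja_jx_{l+j}$. The spectral bound and Lemma 3.1 give
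$$c\|x\|_2^2\le\operatorname{Var}\Big(\sum_ix_i\varepsilon_i\Big)=\operatorname{Var}\Big(\sum_l(Tx)_le_l\Big)\le C\|Tx\|_2^2.$$
By continuity this holds on $\ell^2$. Hence the continuous function $|\hat a|$ is bounded below, which gives (A3) with $d=0$. It also follows that $T$ is an isomorphism of $\ell^2$, so the first inequality gives (A2).

Apply Theorem 2.1 with $\alpha=0$, and note that $2\lambda/(1+4\lambda)>4/9$ for $\lambda>2$. □

*Proof of Theorem 2.3* (i) Take $w_j$ proportional to $\min(j,N+1-j)^{\tau/(2-2\tau)}$ for $1\le j\le N$, and zero elsewhere. For $j>N/2$ and $k=N+1-j\ge1$,
$$w_j^2\asymp N^{-1}(k/N)^{\tau/(1-\tau)},\qquad\sum_{i\ge j}w_i^2\asymp(k/N)^{1/(1-\tau)}.$$
These relations and symmetry give (2.2) and the hypothesis on $v_G$ in Lemma 3.6(c). Apply Lemma 3.6, with $r'>r$ close to $r$ in part (a). In parts (b) and (c), extend the sequence by independent signs. Part (c) is needed only when $\beta<\delta/2$, and then $\beta<1/2$.

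(ii) The weights in (3.1) are supported on a window of at most $CN$ indices, within $O(N)$ of $nt$. By Lemma 3.2 their normalized squares are at most $C/N$. So the window has length of order $N$, and Lemma 3.6 applies to it. Part (a) follows by choosing $r'\in(r,4)$ with $r'/2-1<\gamma$.

For the Haar function, all nonzero weights are equal, except possibly the first and the last. The hypothesis of Lemma 3.6(c) therefore holds with $\tau=0$.

Since $N=o(n)$, we can choose $n_1<n_2<\dots$ with disjoint windows. On these windows use, independently, the laws from Lemma 3.6(b) or (c). Elsewhere use independent symmetric signs. The resulting sequence is pairwise independent.

For given $j$ and $k$, at most one window meets both $(-\infty,j]$ and $[j+k,\infty)$. If none does, $\mathcal F_j$ and $\mathcal F^{j+k}$ are independent. Otherwise, take $X\in L^2(\mathcal F_j)$ and $Y\in L^2(\mathcal F^{j+k})$. By independence, their covariance is unchanged when each is replaced by its conditional expectation given its own part of that window. Hence the whole sequence satisfies $\rho(k)\le Ck^{-\lambda}$. The lower bounds hold along $(n_i)$. □

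## Appendix

We collect the known inequalities used above. Burkholder's inequality is used in the form $\|\sum D_i\|_r^2\le C_r\sum\|D_i\|_r^2$, for martingale differences $D_i$ and $r\ge2$.

**Lemma A.1** (see Shao [18]) *Let $q\ge2$, $X\in L^{q/(q-1)}(\mathcal F_j)$ and $Y\in L^q(\mathcal F^{j+k})$. Then*
$$\|E(Y\mid\mathcal F_j)-EY\|_q\le2\rho(k)^{2/q}\|Y\|_q,\qquad|\operatorname{Cov}(X,Y)|\le2\rho(k)^{2/q}\|X\|_{q/(q-1)}\|Y\|_q.$$
*The same holds with past and future exchanged.*

This form follows from the Riesz-Thorin theorem. The map $Y\mapsto E(Y\mid\mathcal F_j)-EY$ has norm at most $\rho(k)$ on $L^2$ and at most $2$ on $L^\infty$.

**Lemma A.2** (Shao [18, Theorem 1.1]) *Let $q\ge2$, and let $(X_i)$ be centred with $\rho(k)\le C_1k^{-\lambda}$. There is $C=C(q,C_1,\lambda)$ such that*
$$E\Big|\sum_{i=1}^\ell X_i\Big|^q\le C\Big(\ell^{q/2}\max_{i\le\ell}\|X_i\|_2^q+\ell\max_{i\le\ell}\|X_i\|_q^q\Big).$$

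**Lemma A.3** (Feller [19, Section XVI.3], Lemma 1 and Fourier inversion) *Let $X$ be centred, with variance $\sigma^2>0$ and characteristic function $f$. For every $T>0$,*
$$\Delta(X)\le\frac1\pi\sup_x\Big|\int_{-T}^T\Big(1-\frac{|\theta|}T\Big)e^{-\mathrm i\theta x}\frac{f(\theta)-e^{-\sigma^2\theta^2/2}}\theta\,d\theta\Big|+\frac4{\sigma T}.$$
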